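\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newenvironment{IEEEproof}[1][Proof]%
  {\par\noindent\textit{#1:}\ }{\hfill$\blacksquare$\par\medskip}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Linear Convergence in Policy Optimization\\
for Gain-Scheduled LQR: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

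\begin{abstract}
Shakeri, Baranyi, and Mesbahi showed that gradient descent on the
gain-scheduled LQR cost converges linearly on a sublevel component of the
minimizer whenever their mismatch ratio is bounded there by a constant
less than one. This paper gives a short, self-contained proof with the
same hypotheses and the same rate. One algebraic identity and one estimate
of its terms replace the coercivity, analyticity, Lipschitz, and
mountain-pass arguments of the original. The step size is obtained in
closed form and does not involve the critical level of the cost.
\end{abstract}

\section{Introduction}

Gradient descent solves the linear quadratic regulator problem for one
plant at a linear rate, in spite of
nonconvexity~\cite{fazel2018global,bu2019lqr}. In gain scheduling, a few
vertex gains must serve a whole family of plants, and descent can be
trapped at a suboptimal schedule. Shakeri, Baranyi, and
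Mesbahi~\cite{shakeri2026hidden} found a condition that excludes this. If
a certain covariance mismatch ratio is at most $\tau_0<1$ on a sublevel
component containing the minimizer, then the cost is gradient dominated
there, and gradient descent with a small constant step stays in the
component and converges linearly.

Gradient dominance takes only a few lines in~\cite{shakeri2026hidden}.
The work lies in showing that a step of fixed size preserves stability,
lowers the cost, and does not leave the component. That part, with its
explicit constants, rests on nine auxiliary statements. They cover
coercivity, analyticity, level bounds, Lipschitz bounds for three matrix
functions and for the gradient, a stability margin, and the distance
between components. The last of these uses the mountain-pass theorem, and
its bound involves the critical level at which a second stationary point
enters the component. The literature on output feedback offers another
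route: prove coercivity, bound the Hessian on a sublevel set, and show by
a continuation argument that the gradient ray cannot leave the set too
early~\cite{fatkhullin2021,duan2021}. The Hessian bound can be taken from
compactness, as in~\cite{bhandari2019}, but the step is then not explicit.
Both routes treat stability of the next iterate and decrease of the cost
as separate problems.

Here one inequality settles both. We insert the value matrix and the
covariance of the current gain into the Lyapunov equations of the next
gain, and work with the two resulting defects. The contributions are the
following.
\begin{itemize}
\item We write the first-order Taylor remainder of the cost exactly, as a
quadratic term plus a series that is bilinear in the two defects. A single
telescoping sum proves that the next gain is stabilizing and bounds the
series (\S\ref{sec:identity}).
\item We deduce Theorems~1 and~2 of~\cite{shakeri2026hidden} in full
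(\S\ref{sec:rate}). The proofs use no compactness, second derivatives, or
continuation argument. No result on policy optimization is quoted, not
even the gradient formula.
\item We obtain an admissible step as one formula in the cost level and
the problem data. The distance between components and the critical level
play no role (\S\ref{sec:rate}).
\end{itemize}

Several ingredients are due to others. The star identity, the mismatch
ratio, and the passage from them to gradient dominance belong
to~\cite{shakeri2026hidden}, and the cost-difference formula behind them
is in~\cite{fazel2018global}; we reprove these and claim nothing new about
them. Talebi and Mesbahi~\cite[Lemma~IV.1]{talebi2024} certify the
stability of a nearby gain with a Lyapunov matrix of the current one.
Duan et al.~\cite[proof of Lemma~5]{duan2021} use the Lyapunov equation to
keep the norms of the state matrix and the gain out of their estimates.
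Writing an error as a product of primal and dual defects is the idea of
adjoint error correction in numerical analysis~\cite{pierce2000}. Local
smoothness of the single-plant cost is known from longer perturbation
arguments~\cite{fazel2018global,malik2020}. Deriving a gradient bound from
such an estimate is a standard device, applied to LQR
in~\cite[Lemma~2.1]{li2026}. What this paper adds is the direct proof of
the local estimate, Lemma~\ref{lem:bound}, and the reduction of the whole
step-size analysis to it.

\textit{Notation:} For matrices, and for tuples of matrices,
$\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$ are the Frobenius inner
product and norm. The spectral norm is $\norm{\cdot}_2$, the least
eigenvalue is $\lambda_{\min}$, and $\succeq$ is the semidefinite order.
A matrix $F$ is Schur if its spectral radius is less than one, or
equivalently if $F^t\to0$.

\section{Preliminaries and Problem Formulation}\label{sec:formulation}

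The setting is that of~\cite{shakeri2026hidden}. Each grid point
$\rho_s$, $s=1,\dots,S$, carries a weight $\nu_s>0$, with
$\sum_s\nu_s=1$, and a plant
\[
x_{t+1}=A(\rho_s)x_t+B(\rho_s)u_t,\qquad
\mathbb{E}[x_0x_0^\top]=\Sigma_0 .
\]
A gain $K\in\mathbb{R}^{m\times n}$, applied as $u_t=-Kx_t$, stabilizes
the plant $(A,B)$ if $F=A-BK$ is Schur. In that case the equation
$X=Y+FXF^\top$ has the unique solution
$X=\sum_{t\ge0}F^tY(F^t)^\top$ for every $Y$. This is the only fact from
linear systems theory that we use. The value matrix $P$ and the covariance
$\Sigma$ are defined by
\begin{equation}\label{eq:lyap}
P=Q+K^\top RK+F^\top PF,\qquad \Sigma=\Sigma_0+F\Sigma F^\top .
\end{equation}
By the series formula, the cost
$\mathbb{E}\sum_t(x_t^\top Qx_t+u_t^\top Ru_t)$ equals
\begin{equation}\label{eq:J}
J(K)=\tr(P\Sigma_0)=\tr\big((Q+K^\top RK)\Sigma\big).
\end{equation}
We also set $H=R+B^\top PB$ and $E=HK-B^\top PA=RK-B^\top PF$.

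A schedule is a tuple $\bK=(K_1,\dots,K_N)$ of vertex gains. On plant $s$
it deploys the gain $K_{\bK}(\rho_s)=\sum_iw_i(\rho_s)K_i$, where
$w_i\ge0$ and $\sum_iw_i=1$. It belongs to the feasible set $\cK$ if each
deployed gain stabilizes its plant, and its cost is then
\[
\cJ(\bK)=\sum_{s=1}^S\nu_s\,J_s\big(K_{\bK}(\rho_s)\big).
\]
Here $J_s$ is the cost of plant $s$, and $\Sigma_s,H_s,E_s$ will denote
the matrices of that plant at its deployed gain.
In~\cite{shakeri2026hidden} the plants are themselves interpolated by the
$w_i$; this will not be needed.

\textit{Assumptions:} The set $\cK$ is nonempty, and $Q$, $R$, $\Sigma_0$,
and $G_w=\sum_s\nu_s\,w(\rho_s)w(\rho_s)^\top$ are positive definite,
where $w=(w_1,\dots,w_N)^\top$.

Thus $P\succeq Q$, $\Sigma\succeq\Sigma_0$, and $H\succeq R$. The
constants of the problem are
\begin{gather*}
q=\lambda_{\min}(Q),\qquad \sigma=\lambda_{\min}(\Sigma_0),\qquad
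\nu_{\min}=\min_s\nu_s,\\
\beta=\Big(\max_s\norm{B(\rho_s)}_2^2+\norm{R}_2/q\Big)^{1/2},\qquad
\underline{\lambda}=\sigma\,\lambda_{\min}(R)\,\lambda_{\min}(G_w).
\end{gather*}
The definition of $G_w$, applied to each matrix entry, gives
\begin{equation}\label{eq:gram}
\sum_s\nu_s\Big\lVert\sum_iw_i(\rho_s)D_i\Big\rVert^2
\ge\lambda_{\min}(G_w)\,\norm{\bD}^2
\qquad\text{for every }\bD=(D_1,\dots,D_N).
\end{equation}
We fix a minimizer $\bK^\star$ of $\cJ$, with cost $\cJ^\star$ and
covariances $\Sigma_s^\star$. Appendix~\ref{app:existence} confirms that
one exists.

\section{The Defect Identity}\label{sec:identity}

Fix one of the plants and a stabilizing gain $K$, with its matrices
$F,P,\Sigma,H,E$. For an arbitrary increment $D$, put $K_+=K+D$ and
$F_+=F-BD$.

\begin{definition}[defects]\label{def:defects}
The \emph{defects} of $P$ and $\Sigma$ in the Lyapunov equations of $K_+$
are
\[
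M=Q+K_+^\top RK_++F_+^\top PF_+-P,\qquad
W=\Sigma_0+F_+\Sigma F_+^\top-\Sigma .
\]
\end{definition}

Both are symmetric, and both are defined whether or not $K_+$ is
stabilizing. Expanding $M$ with the help of \eqref{eq:lyap} gives
\begin{equation}\label{eq:M}
M=D^\top E+E^\top D+D^\top HD .
\end{equation}

\begin{lemma}[defect identity]\label{lem:identity}
If $K_+$ is stabilizing, with covariance $\Sigma_+$, then
\begin{align}
J(K_+)-J(K)&=\tr(M\Sigma_+)\label{eq:diff}\\
&=2\langle E\Sigma,D\rangle+\tr(\Sigma D^\top HD)
+\sum_{t\ge0}\big\langle MF_+^t,\,F_+^tW\big\rangle .\label{eq:identity}
\end{align}
\end{lemma}
\begin{IEEEproof}
By the definition of $M$ and \eqref{eq:J},
\[
\tr(M\Sigma_+)=J(K_+)-\tr\big(P(\Sigma_+-F_+\Sigma_+F_+^\top)\big)
=J(K_+)-\tr(P\Sigma_0),
\]
which is \eqref{eq:diff}. Next,
$\Sigma_+-\Sigma=W+F_+(\Sigma_+-\Sigma)F_+^\top$, so
$\Sigma_+=\Sigma+\sum_tF_+^tW(F_+^t)^\top$. Insert this in
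\eqref{eq:diff} and expand $\tr(M\Sigma)$ by \eqref{eq:M}.
\end{IEEEproof}

Each defect is of first order in $D$, so the series is of second order.
The next lemma makes this quantitative, and is the main estimate of the
paper.

\begin{lemma}[stability and remainder]\label{lem:bound}
Let $J(K)\le\kappa q\sigma$ and $\gamma=6\kappa\beta$. If
$\gamma\norm{D}\le1$, then $K+D$ is stabilizing and
\begin{equation}\label{eq:bound}
\big|J(K+D)-J(K)-2\langle E\Sigma,D\rangle\big|
\le\gamma^2\norm{D}^2J(K).
\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:J}, $\tr P\le\kappa q$ and
$\tr\Sigma\le J(K)/q\le\kappa\sigma$. Since $P\succeq Q$, we have
$\kappa\ge1$, and hence $\norm{H}_2\le\kappa q\beta^2$. Put
$\delta=\beta\norm{D}\le1/(6\kappa)$. By \eqref{eq:lyap}, each defect has
the form $(Y+Z)^\top(Y+Z)-Y^\top Y$, with
\[
(Y,Z)=\left(\begin{bmatrix}R^{1/2}K\\ P^{1/2}F\end{bmatrix},
\begin{bmatrix}R^{1/2}D\\ -P^{1/2}BD\end{bmatrix}\right)\ \text{for }M,
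\qquad
(Y,Z)=\big(\Sigma^{1/2}F^\top,\,-\Sigma^{1/2}D^\top B^\top\big)\
\text{for }W .
\]
In the first case $Y^\top Y\preceq P\preceq\kappa qI$ and
$Z^\top Z=D^\top HD\preceq\kappa q\delta^2I$. In the second,
$Y^\top Y\preceq\Sigma\preceq\kappa\sigma I$ and
$Z^\top Z\preceq\kappa\sigma\delta^2I$. The defect has spectral norm at
most $2\norm{Y}_2\norm{Z}_2+\norm{Z}_2^2$, and $\delta\le1$, so
\[
\norm{M}_2\le3\kappa q\delta,\qquad
\norm{W}_2\le3\kappa\sigma\delta\le\sigma/2 .
\]
It follows that
$\Sigma-F_+\Sigma F_+^\top=\Sigma_0-W\succeq\frac{\sigma}{2}I$. Multiply
by $F_+^t$ on the left and by its transpose on the right, take traces, and
sum over $0\le t<T$. The sum telescopes to at most $\tr\Sigma$ for every
$T$, so
\begin{equation}\label{eq:telescope}
\sum_{t\ge0}\norm{F_+^t}^2\le\frac{2\tr\Sigma}{\sigma}
\le\frac{2J(K)}{q\sigma}.
\end{equation}
In particular $F_+^t\to0$. Thus $K_+$ is stabilizing and
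\eqref{eq:identity} applies. By Cauchy--Schwarz and \eqref{eq:telescope},
the left side of \eqref{eq:bound} is at most
\[
\kappa q\delta^2\tr\Sigma
+\norm{M}_2\norm{W}_2\sum_{t\ge0}\norm{F_+^t}^2
\le(\kappa+18\kappa^2)\,\delta^2J(K)\le(6\kappa\delta)^2J(K),
\]
and $6\kappa\delta=\gamma\norm{D}$.
\end{IEEEproof}

Both lemmas pass to schedules by averaging over the plants. For a level
$c>0$ we take, from now on,
\begin{equation}\label{eq:gamma}
\kappa=\frac{c}{\nu_{\min}\,q\sigma},\qquad\gamma=6\kappa\beta .
\end{equation}

\begin{corollary}\label{cor:model}
The set $\cK$ is open, and $\cJ$ is differentiable on it with
\begin{equation}\label{eq:grad}
\nabla_{K_i}\cJ(\bK)=2\sum_s\nu_s\,w_i(\rho_s)\,E_s\Sigma_s .
\end{equation}
If $\bK\in\cK$, $\cJ(\bK)\le c$, and $\gamma\norm{\bD}\le1$, then
$\bK+\bD\in\cK$ and
\begin{equation}\label{eq:model}
\big|\cJ(\bK+\bD)-\cJ(\bK)-\langle\nabla\cJ(\bK),\bD\rangle\big|
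\le c\gamma^2\norm{\bD}^2 .
\end{equation}
\end{corollary}
\begin{IEEEproof}
Each plant has cost at most $c/\nu_{\min}=\kappa q\sigma$. Its gain moves
by the convex combination $\sum_iw_i(\rho_s)D_i$, of norm at most
$\norm{\bD}$. Lemma~\ref{lem:bound} therefore gives $\bK+\bD\in\cK$, and
averaging \eqref{eq:bound} gives \eqref{eq:model} for the tuple defined by
the right side of \eqref{eq:grad}. Since $c$ is arbitrary, $\cK$ is open
and this tuple is the gradient at every feasible point.
\end{IEEEproof}

To state the convergence hypothesis we need three objects
from~\cite{shakeri2026hidden}. The starred gradient
$\nabla^{\star}\cJ(\bK)$ is \eqref{eq:grad} with $\Sigma_s^\star$ in place
of $\Sigma_s$. With
$\Delta_s=K_{\bK}(\rho_s)-K_{\bK^\star}(\rho_s)$, the quadratic term is
\begin{equation}\label{eq:floor}
Q_H(\bK)=\sum_s\nu_s\tr\big(\Sigma_s^\star\Delta_s^\top H_s\Delta_s\big)
\ \ge\ \underline{\lambda}\,\norm{\bK-\bK^\star}^2,
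\end{equation}
where the inequality follows from $\Sigma_s^\star\succeq\sigma I$,
$H_s\succeq R$, and \eqref{eq:gram}. For $\bK\ne\bK^\star$, the mismatch
ratio is
\begin{equation}\label{eq:tau}
\tau(\bK)=
\frac{\langle\nabla^{\star}\cJ(\bK)-\nabla\cJ(\bK),\,\bK-\bK^\star\rangle}
{Q_H(\bK)} .
\end{equation}

\begin{corollary}[{\cite[Lemma~1 and Corollary~1]{shakeri2026hidden}}]
\label{cor:star}
If $\bK\in\cK$ and $\bK\ne\bK^\star$, then
\begin{equation}\label{eq:transfer}
\langle\nabla\cJ(\bK),\,\bK-\bK^\star\rangle
=\cJ(\bK)-\cJ^\star+\big(1-\tau(\bK)\big)Q_H(\bK).
\end{equation}
\end{corollary}
\begin{IEEEproof}
Apply \eqref{eq:diff} and \eqref{eq:M} to plant $s$ with $D=-\Delta_s$, so
that $\Sigma_+=\Sigma_s^\star$. Averaging gives the star identity
$\cJ^\star-\cJ(\bK)
=-\langle\nabla^{\star}\cJ(\bK),\bK-\bK^\star\rangle+Q_H(\bK)$.
Now eliminate $\nabla^{\star}\cJ$ by \eqref{eq:tau}.
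\end{IEEEproof}

\section{Convergence Guarantees}\label{sec:rate}

Write $\cG_c$ for the connected component of $\bK^\star$ in
$\{\bK\in\cK:\cJ(\bK)\le c\}$. The assumption and the two theorems below
carry the same numbers as in~\cite{shakeri2026hidden}.

\begin{assumption}\label{ass:tau}
The level $c>\cJ^\star$ and the constant $\tau_0<1$ satisfy
$\tau\le\tau_0$ on $\cG_c\setminus\{\bK^\star\}$.
\end{assumption}

\begin{theorem}\label{thm:pl}
Under Assumption~\ref{ass:tau}, with
$\mu=4(1-\tau_0)\underline{\lambda}$, every $\bK\in\cG_c$ satisfies
\begin{equation}\label{eq:pl}
\norm{\nabla\cJ(\bK)}^2\ge\mu\big(\cJ(\bK)-\cJ^\star\big),\qquad
\norm{\nabla\cJ(\bK)}\ge\tfrac{\mu}{4}\norm{\bK-\bK^\star}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
We may assume $r=\norm{\bK-\bK^\star}>0$. By \eqref{eq:floor},
\eqref{eq:transfer}, and the Cauchy--Schwarz and Young inequalities,
\[
\cJ(\bK)-\cJ^\star+\tfrac{\mu}{4}r^2
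\le r\,\norm{\nabla\cJ(\bK)}
\le\tfrac1\mu\norm{\nabla\cJ(\bK)}^2+\tfrac{\mu}{4}r^2 .
\]
The outer terms give the first claim. The left inequality gives the
second, since $\cJ(\bK)\ge\cJ^\star$.
\end{IEEEproof}

Gradient dominance turns a sufficient decrease into a linear rate in the
usual way~\cite{karimi2016linear}. Corollary~\ref{cor:model} supplies both
the decrease and the invariance of $\cG_c$.

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass:tau}, let $\bK^{(0)}\in\cG_c$ and
\begin{equation}\label{eq:step}
0<\eta\le\bar\eta:=\frac{1}{2c\gamma^2}
=\frac{(\nu_{\min}\,q\sigma)^2}{72\,\beta^2c^3}.
\end{equation}
Then the iterates $\bK^{(t+1)}=\bK^{(t)}-\eta\nabla\cJ(\bK^{(t)})$ all lie
in $\cG_c$, obey
\begin{equation}\label{eq:rate}
\cJ(\bK^{(t)})-\cJ^\star\le\Big(1-\frac{\eta\mu}{2}\Big)^{t}
\big(\cJ(\bK^{(0)})-\cJ^\star\big),
\end{equation}
and converge to $\bK^\star$, with
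$\norm{\bK^{(t)}-\bK^\star}^2\le
32\big(\cJ(\bK^{(t)})-\cJ^\star\big)/(\mu^2\bar\eta)$.
\end{theorem}
\begin{IEEEproof}
Let $\bK\in\cG_c$ and $\bg=\nabla\cJ(\bK)$. If $\bg\ne0$, then
\eqref{eq:model} with $\bD=-\bg/(\gamma\norm{\bg})$ gives
$0\le\cJ(\bK+\bD)\le2c-\norm{\bg}/\gamma$. So in all cases
$\norm{\bg}\le2c\gamma$, that is, $\gamma\bar\eta\norm{\bg}\le1$.
Corollary~\ref{cor:model} thus applies to $\bD=-h\bg$ for every
$h\in[0,\bar\eta]$. Since $c\gamma^2h\le\frac12$, it yields
\begin{equation}\label{eq:descent}
\bK-h\bg\in\cK,\qquad
\cJ(\bK-h\bg)\le\cJ(\bK)-\tfrac h2\norm{\bg}^2
\qquad(0\le h\le\bar\eta).
\end{equation}
These points form a segment that lies in the sublevel set and contains
$\bK$. A segment is connected, so it lies in $\cG_c$. By induction, so do
all the iterates.

Taking $h=\eta$ and using the first inequality of \eqref{eq:pl}, we get
\[
0\le\cJ(\bK^{(t+1)})-\cJ^\star
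\le\Big(1-\frac{\eta\mu}{2}\Big)\big(\cJ(\bK^{(t)})-\cJ^\star\big).
\]
If the initial gap is zero, it stays zero. Otherwise the factor lies in
$[0,1)$. In both cases \eqref{eq:rate} holds and the gap tends to zero.
Finally, $h=\bar\eta$ in \eqref{eq:descent} gives
$\norm{\bg}^2\le2(\cJ(\bK)-\cJ^\star)/\bar\eta$, and the second inequality
of \eqref{eq:pl} turns this into the stated bound on the distance.
\end{IEEEproof}

In~\cite{shakeri2026hidden} the admissible step depends only on $\cG_c$
and a compact neighborhood of it. The proof above gives this dependence as
well, without the neighborhood. The constants in $\bar\eta$ enter only
through the bounds $\cJ\le c$ and $J_s\le\kappa q\sigma$ at points of
$\cG_c$. The smallest constants for which these bounds hold are determined
by $\cG_c$, and they give a step at least as large as \eqref{eq:step}.

The step chosen in~\cite{shakeri2026hidden} is
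$\min\{1/L,\varepsilon/G,d/(2G)\}$. There $L$ is a Lipschitz constant of
the gradient on a feasible $\varepsilon$-neighborhood of $\cG_c$, $G$
bounds the gradient on $\cG_c$, and $d$ is the distance to the other
components. The first two terms already imply \eqref{eq:descent}, so the
segment argument covers those steps too and shows that the third term can
be dropped. Formula \eqref{eq:step} is a worst-case bound, and it may be
far below the reciprocal of the best Lipschitz constant. Its reciprocal
grows like $c^3$, as does the Hessian bound of~\cite{duan2021}, while the
explicit $L$ of~\cite[Proposition~3]{shakeri2026hidden} grows like $c^4$
unless all the input matrices vanish.

\section{Conclusion}

The linear convergence theorem for gain-scheduled LQR follows from two
uses of the cost-difference formula. Comparing the current schedule with
the minimizer gives gradient dominance, as in~\cite{shakeri2026hidden}.
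Comparing it with the next iterate leaves a remainder controlled by two
Lyapunov defects, and the sum \eqref{eq:telescope} that bounds this
remainder also proves stability. The resulting step can be computed from
the cost level and the problem data. Checking Assumption~\ref{ass:tau}
still requires the minimizer, and the problem of bounding the mismatch
ratio a priori, raised in~\cite{shakeri2026hidden}, is not addressed here.

\appendix
\section{Existence of the Minimizer}\label{app:existence}

The theorems presuppose a minimizer. Its existence also follows from
Corollary~\ref{cor:model}, whose proof does not refer to $\bK^\star$.

\begin{proposition}
Under the assumptions of \S\ref{sec:formulation}, the infimum of $\cJ$
over $\cK$ is attained.
\end{proposition}
\begin{IEEEproof}
By \eqref{eq:J}, $J_s(K)\ge\sigma\lambda_{\min}(R)\norm{K}^2$, so
\eqref{eq:gram} gives $\cJ(\bK)\ge\underline{\lambda}\norm{\bK}^2$. A
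minimizing sequence, with costs at most some $c$, therefore has a
convergent subsequence. The limit is within $1/\gamma$ of one of its
terms, so it is feasible by Corollary~\ref{cor:model}. Since $\cJ$ is
continuous on $\cK$, the limit attains the infimum.
\end{IEEEproof}

\begin{thebibliography}{00}

\bibitem{shakeri2026hidden} S. Shakeri, P. Baranyi, and M. Mesbahi,
``Hidden star-convexity in policy optimization for gain-scheduled LQR:
Extended version,'' 2026, arXiv:2608.02493.

\bibitem{fazel2018global} M. Fazel, R. Ge, S. M. Kakade, and M. Mesbahi,
``Global convergence of policy gradient methods for the linear quadratic
regulator,'' in \emph{Proc. 35th Int. Conf. Mach. Learn.}, 2018,
pp. 1467--1476.

\bibitem{bu2019lqr} J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi,
``LQR through the lens of first order methods: Discrete-time case,''
2019, arXiv:1907.08921.

\bibitem{fatkhullin2021} I. Fatkhullin and B. Polyak, ``Optimizing static
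linear feedback: Gradient method,'' \emph{SIAM J. Control Optim.},
vol. 59, no. 5, pp. 3887--3911, 2021.

\bibitem{duan2021} J. Duan, J. Li, S. E. Li, and L. Zhao, ``Optimization
landscape of gradient descent for discrete-time static output feedback,''
2021, arXiv:2109.13132.

\bibitem{bhandari2019} J. Bhandari and D. Russo, ``Global optimality
guarantees for policy gradient methods,'' 2019, arXiv:1906.01786.

\bibitem{talebi2024} S. Talebi and M. Mesbahi, ``Policy optimization over
submanifolds for linearly constrained feedback synthesis,'' \emph{IEEE
Trans. Autom. Control}, vol. 69, no. 5, pp. 3024--3039, 2024. Numbering as
in arXiv:2201.11157.

\bibitem{pierce2000} N. A. Pierce and M. B. Giles, ``Adjoint recovery of
superconvergent functionals from PDE approximations,'' \emph{SIAM Rev.},
vol. 42, no. 2, pp. 247--264, 2000.

\bibitem{malik2020} D. Malik, A. Pananjady, K. Bhatia, K. Khamaru,
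P. L. Bartlett, and M. J. Wainwright, ``Derivative-free methods for policy
optimization: Guarantees for linear quadratic systems,'' \emph{J. Mach.
Learn. Res.}, vol. 21, no. 21, pp. 1--51, 2020.

\bibitem{li2026} Y. Li and C. Xie, ``(Cheap) stochastic policy gradient
converges with high probability for linear quadratic regulator,'' 2026,
arXiv:2609.19712.

\bibitem{karimi2016linear} H. Karimi, J. Nutini, and M. Schmidt, ``Linear
convergence of gradient and proximal-gradient methods under the
Polyak--{\L}ojasiewicz condition,'' in \emph{Proc. Joint Eur. Conf. Mach.
Learn. Knowl. Discov. Databases}, 2016, pp. 795--811.

\end{thebibliography}
\end{document}
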